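# Feedback Loops Determine the Minimax Rate for Estimating Stability Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a system is the size of the smallest Kullback–Leibler shift that raises its expected cost to a threshold $y$. For costs with Gamma-like tails, Namkoong, Ma and Glynn found the minimax rate of estimation to be $n^{-\min(1/2,u)}$ up to logarithms, where $u$ is inversely proportional to $y$. A plug-in estimator attains it. We determine how far this rate can be improved when the cost is an arbitrary mixture of phase-type laws with at most $d$ phases and no feedback loop longer than $k$. For all $d$, $k$ and $u$ we find the minimax risk up to constants. The transition at $u=1/2$ does not move. Below it, the exponent rises to an explicit value that depends on $k$ but not on $d$, and the plug-in estimator is suboptimal by a power of $n$. The exponent is $\frac2\pi\arcsin\sqrt u$ for $k\le2$ and decreases to $u$ as $k\to\infty$. It can be attained without knowing the decay rate of the tail.

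## 1 Introduction

A policy that does well on average may be one small change of environment away from failing. For a random cost $R\sim P$ and an unacceptable cost level $y$, this margin is measured by the *stability*
$$I(P)=\inf_Q\{D_{\rm kl}(Q\|P):\mathbb E_Q[R]\ge y\}.\tag{1}$$
Namkoong, Ma and Glynn [17] studied its estimation from $n$ independent costs. Their class $\mathcal P_{\sigma,y,\gamma}$, recalled in Section 2, consists of laws with exponential decay rate $\sigma$ whose optimal tilt is at most that of $\mathsf{Gamma}(\gamma,\sigma)$. With
$$u=\frac{\gamma}{\sigma y},$$
they obtained the minimax rate $n^{-\min(1/2,u)}$ up to logarithms. Accuracy $\epsilon$ at a high threshold thus costs about $\epsilon^{-\sigma y/\gamma}$ observations.

Their lower bound alters a Gamma density only beyond a point of order $\log n$, where the data run out. Costs in operations are often modeled in a way that forbids such a change. The standard model for service, repair and passage times is a *phase-type* law, the absorption time of a finite Markov chain [18]. A heterogeneous population of jobs gives a mixture of these laws. Such mixtures form an infinite-dimensional class, but their tails are tied to their bulk. We ask how much this tie is worth.

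**Main contributions.** Let $\mathcal P^{d,k}$ be the set of laws in $\mathcal P_{\sigma,y,\gamma}$ that are mixtures of phase-type laws with at most $d$ phases and no directed cycle through more than $k$ phases. Define $r=r_k(u)\in(0,1)$ by
$$\int_0^{\pi r}\sin^at\,dt=u\int_0^\pi\sin^at\,dt,\qquad a=\frac2{\max(k,2)}.\tag{2}$$
Put $p=d$ if $k\le2$ and $p=1$ if $k\ge3$. For all $1\le k\le d$ we prove
$$\inf_{\widehat I}\sup_{P\in\mathcal P^{d,k}}\mathbb E_P|\widehat I-I(P)|\asymp\rho_n:=\begin{cases}n^{-1/2},&u>1/2,\\ \sqrt{\log n/n},&u=1/2,\\ n^{-r}(\log n)^{(p-1)(1-2r)},&u<1/2,\end{cases}\tag{3}$$
where $\asymp$ hides only constants.

For $u<1/2$ we have $u<r<1/2$. The plug-in estimator still has error of order $n^{-u}$ at a fixed mixture of two exponentials, so it loses a power of $n$ on every class $\mathcal P^{d,k}$. At $u=1/10$, ignoring logarithms, the comparison is as follows.

| Longest loop | $k\le2$ | $k=3$ | $k=4$ | Full class of [17] |
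|---|---|---|---|---|
| Exponent | 0.205 | 0.178 | 0.162 | 0.100 |
| Samples for accuracy $\epsilon$ | $\epsilon^{-4.9}$ | $\epsilon^{-5.6}$ | $\epsilon^{-6.2}$ | $\epsilon^{-10}$ |

The gap widens with the threshold. For $k\ge2$, the power of $1/\epsilon$ grows like $y^{k/(k+2)}$ instead of $y$.

The upper bound (Section 3) rests on an inequality for phase-type moment generating functions in the complex plane. The lower bound (Section 4) builds indistinguishable populations from jobs that circulate in a rework loop of length $k$.

**Related work.** The closest work is [17]. The slow convergence of empirical moment generating functions beyond half the abscissa of convergence was studied in [8, 23], and estimation of the abscissa in [10]. Tail extrapolation can improve on a sample mean under second-order tail expansions [20]; our classes assume no such expansion. For exponential mixtures, the mixing density itself can be estimated only at logarithmic rates [22]. We know of no earlier minimax rate for stability over phase-type mixtures, even for $d=1$.

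Dmitriev and Dynkin [4] confined the eigenvalues of a $k$-state chain to a sector, and Kellogg and Stephens [12] replaced the number of states by the length of the longest cycle. This sector and the feedback Erlang laws on its boundary are familiar in phase-type representation theory [16, 19]. Pole locations alone do not control an infinite mixture, so we need the quantitative Lemma 1. Its proof combines the loop-erased path expansion [13] with a half-plane induction in the style of Heilmann and Lieb [11].

Power laws governed by conformal maps are well known in deterministic extrapolation [3, 9]. In particular, Brown and Grabovsky [2] found an arcsine exponent for completely monotone functions observed on an interval. In statistics, Polyanskiy and Wu [21], building on Donoho and Liu [5], use complex analysis to evaluate two-point bounds for linear functionals. Our estimator is a Carleman formula [1]. To avoid losing a logarithm in its bias, we borrow an integration by parts from LeVeque and Trefethen [14].

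## 2 Stability of phase-type costs

**Dual reformulation.** Write $M_P(z)=\mathbb E_P[e^{zR}]$. For the unbounded nonnegative costs considered here, Donsker–Varadhan duality ([6]; see [17, Lemma 1]) gives
$$I(P)=\sup_{\lambda\ge0}\{\lambda y-\log M_P(\lambda)\}.\tag{4}$$
The plug-in estimator $\widehat I_n$ of [17] maximizes this objective with $M_P$ replaced by $M_n(\lambda)=n^{-1}\sum_ie^{\lambda R_i}$.

**Definition 1** ([17]). Let $\sigma>0$, $\sigma y>1$ and $\gamma\in(0,1)$. The class $\mathcal P_{\sigma,y,\gamma}$ consists of the laws on $[0,\infty)$ such that:

1. $M_P(\sigma)=\infty$.
2. $M_P(\lambda)\le\sigma/(\sigma-\lambda)$ for $0\le\lambda<\sigma$, and hence $\mathbb E_P[R]\le1/\sigma$.
3. The maximizer in (4) is at most $\bar\lambda=\sigma-\gamma/y=\sigma(1-u)$.

Consider a continuous-time Markov chain with finitely many transient states, called phases, and one absorbing state. It starts from an arbitrary law on the phases. A *loop* is a directed cycle of positive-rate transitions through two or more distinct phases.

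**Definition 2.** For $1\le k\le d$, let $\mathsf{PH}(d,k)$ be the set of absorption-time laws of chains with at most $d$ phases and no loop through more than $k$ phases. A *$(d,k)$-mixture* is a mixture of these laws under any probability measure on the rates and initial laws. We write $\mathcal P^{d,k}$ for the set of $(d,k)$-mixtures in $\mathcal P_{\sigma,y,\gamma}$.

**Example 1.** The $(1,1)$-mixtures are the laws with completely monotone densities. Every $\mathcal P^{d,k}$ therefore contains the benchmark law $\mathsf{Gamma}(\gamma,\sigma)$ of [17].

**Example 2.** Erlang and Coxian laws have $k=1$, and birth–death passage times have $k\le2$. The choice $k=d$ allows every chain with $d$ phases. Charging cost at a positive phase-dependent rate is a time change, and leaves $d$ and $k$ unchanged.

Replacing $(R,y)$ by $(\sigma R,\sigma y)$ preserves $I$ and $u$. Unless stated otherwise we take $\sigma=1$, so that $y>1$ and $\bar\lambda=1-u$. Constants $c,C>0$ may depend on $y,\gamma,d,k$, but not on $n$ or $P$.

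**Loops and the moment generating function.** Every moment generating function satisfies $|m(z)|\le m(\operatorname{Re}z)$. When loops are short, the real part can be replaced by the oblique projection
$$\Pi_\theta(z)=\frac{\operatorname{Re}(e^{i\theta}z)}{\cos\theta}=\operatorname{Re}z-\tan\theta\,\operatorname{Im}z.$$

**Lemma 1.** *Let $R$ have a law in $\mathsf{PH}(d,k)$, and let $m$ be its moment generating function, continued as a rational function. Let $\lambda$ be real with $\mathbb E[e^{\lambda R}]<\infty$.*

*(a) If $|\theta|\le\pi/k$, $|\theta|<\pi/2$ and $\Pi_\theta(z)=\lambda$, then $|m(z)|\le(\cos\theta)^{-d}m(\lambda)$.*

*(b) If $0\le s<\lambda$, then $m(s)\le(1-s/\lambda)^{-d}$.*

The proof is in Section A.1. Both sides of (a) can be averaged over a mixture. For $P\in\mathcal P^{d,k}$, it follows that $M_P$ continues analytically to the complement of the wedge
$$W=\{1+te^{i\vartheta}:t\ge0,\ |\vartheta|\le\phi\},\qquad\phi=(1-a)\pi/2.$$
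For $k\le2$ this is the ray $[1,\infty)$. As $k\to\infty$ it opens into a half-plane.

**The exponent.** The empirical function $M_n(z)$ has finite variance to the left of the line $\Lambda=\{\operatorname{Re}z=1/2\}$. When $\bar\lambda>1/2$, we must extrapolate from $\Lambda$ into the domain $\Omega=\{\operatorname{Re}z>1/2\}\setminus W$. The Schwarz–Christoffel map
$$\Phi_a(\zeta)=1-\frac1B\int_0^\zeta\sin^at\,dt,\qquad B=\int_0^\pi\sin^at\,dt,\tag{5}$$
takes the strip $0<\operatorname{Re}\zeta<\pi/2$ onto $\Omega$ (Section A.3). Let $\omega$ be its inverse. Then $\operatorname{Re}\omega$ is $0$ on $\partial W$ and $\pi/2$ on $\Lambda$, and (2) reads $\omega(\bar\lambda)=\pi r$. Thus $2r$ is the probability that planar Brownian motion started at $\bar\lambda$ reaches $\Lambda$ before $W$.

The properties of $r$ quoted in the introduction follow from (2). Its left side is strictly convex in $r\in[0,1/2]$, so $u<r<1/2$ when $u<1/2$. Increasing $a$ moves the normalized weight $\sin^at$ toward $\pi/2$, so $r_k(u)$ then decreases strictly in $k\ge2$, with limit $u$. Finally, $u=\sin^2(\pi r/2)$ for $a=1$, and $u\sim(\pi r)^{1+a}/((1+a)B)$ as $u\to0$.

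## 3 Convergence results

We keep the dual formula (4) and change the estimate of $M_P$. Suppose first that $u<1/2$. Set
$$L=\frac1\pi\log\big(n(\log n)^{2(p-1)}\big),\qquad w(z)=\frac{(1-z)^2}{(1+z)^4},\qquad\lambda_1=\frac34-\frac r2,\tag{6}$$
so that $1/2<\lambda_1<1-r<\bar\lambda$. All contours below are oriented upward. For $\lambda\in[\lambda_1,\bar\lambda]$, define the real function
$$\psi_\lambda(x)=\frac1{2\pi i}\int_\Lambda\frac{w(z)e^{L\omega(z)}}{\lambda-z}e^{zx}\,dz$$
and the estimate
$$\widetilde M_n(\lambda)=\frac{e^{-L\omega(\lambda)}}{w(\lambda)}\cdot\frac1n\sum_{i=1}^n\psi_\lambda(R_i).$$
For $\lambda<\lambda_1$, and for all $\lambda$ when $u\ge1/2$, let $\widetilde M_n=M_n$. Our estimator is
$$\widetilde I_n=\sup_{0\le\lambda\le\bar\lambda}\{\lambda y-\log\max(\widetilde M_n(\lambda),1)\}.$$

**Theorem 1.** *Let $1\le k\le d$, $\gamma\in(0,1)$ and $\sigma y>1$. For all sufficiently large $n$,*
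$$\sup_{P\in\mathcal P^{d,k}}\mathbb E_P|\widetilde I_n-I(P)|\le C\rho_n.$$

Section B.1 contains the proof. For $u<1/2$, the bias is at most of order $L^{p-1}e^{-\pi rL}$ and the random error at most of order $n^{-1/2}e^{\pi(1/2-r)L}$. The choice (6) balances them.

Unlike the plug-in estimator, $\widetilde I_n$ uses $\sigma$ and $\gamma$. The better exponent does not depend on this knowledge: it suffices to fit the lightest-tailed mixture compatible with the data. Let $S_Q$ and $S_n$ be the survival functions of $Q$ and of the sample. Let $\mathcal A_n$ be the set of $(d,k)$-mixtures $Q$ with
$$\sup_x\big|\sqrt{S_Q(x)}-\sqrt{S_n(x)}\big|<n^{-1/2}\log n.$$
Let $\widehat\sigma$ be the largest $s\in\{0,1/n,2/n,\dots,n\}$ such that $M_Q(s)<\infty$ for some $Q\in\mathcal A_n$. Define
$$\check I_n=\inf\{I(Q):Q\in\mathcal A_n,\ M_Q(\widehat\sigma)<\infty\},$$
with $\check I_n=0$ if $\mathcal A_n$ is empty. This estimator uses only $d$, $k$ and $y$.

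**Theorem 2.** *For every $\sigma>1/y$, $\gamma\in(0,1)$ and $r'<\min(r,1/2)$,*
$$\sup_{P\in\mathcal P^{d,k}}\mathbb P\big(|\check I_n-I(P)|>n^{-r'}\big)\to0.$$

We prove this in Section B.2.

## 4 Fundamental hardness

No estimator improves on Theorem 1 by more than a constant factor.

**Theorem 3.** *Let $1\le k\le d$, $\gamma\in(0,1)$, $\sigma y>1$ and $\delta\in(0,1/2)$. There is $c_\delta>0$ such that, for all sufficiently large $n$,*
$$\inf_{\widehat I}\sup_{P\in\mathcal P^{d,k}}\mathbb P\big(|\widehat I-I(P)|\ge c_\delta\rho_n\big)\ge\delta,$$
*where the infimum is over all measurable functions of $R_1,\dots,R_n$.*

Theorems 1 and 3 give (3). The proof of Theorem 3 is in Section C.1; here is the idea for $k\ge3$ and $u<1/2$. The function $H(z)=(1+z)^{-2}e^{-L\omega(z)}$ has size $n^{-1/2}$ on $\Lambda$, size $n^{-r}$ at $\bar\lambda$, and size $1$ on $\partial W$. We perturb a fixed density by a small multiple of
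$$\frac1{2\pi i}\int_{\partial W}H(s)e^{-sx}\,ds.$$
The first property makes the perturbation undetectable, and the second makes it change the stability by order $n^{-r}$. The third keeps both hypotheses in the class, because for $s\in\partial W$ the function $e^{-sx}$ is a combination of $k$ rework-loop densities with total absolute weight one.

For $u<1/2$, letting $k=d\to\infty$ gives the lower bound $n^{-u-o(1)}$ over $\mathcal P_{\sigma,y,\gamma}$. The exponent of [17] is thus the limit of long feedback loops. The plug-in estimator is held to this exponent even when there are no loops.

**Proposition 1.** *Let $u<1/2$. There are a mixture $P^\circ\in\mathcal P^{1,1}$ of two exponential laws and a constant $c>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\big(\widehat I_n-I(P^\circ)\ge cn^{-u}\big)>0.$$

This is an instance of the stable limit behavior studied in [8]. Section C.2 gives the short argument.

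## 5 Discussion

Phase-type structure leaves the range of thresholds with a parametric rate unchanged. Beyond that range it improves the rate by a power of $n$ that is set by the longest feedback loop. The number of phases affects only constants when $k\ge3$, and a power of $\log n$ when $k\le2$.

Our results hold for fixed $d$ and $k$. Some restriction on $d$ is natural, since acyclic phase-type laws of unbounded order are dense among laws on $[0,\infty)$. The constants in our upper bounds grow at least exponentially in $d$, and we make no claim about small samples. Theorem 2 adapts only at the level of the exponent, and we have not studied how to compute its estimator. We also leave open whether one estimator can adapt to $\sigma$ and $k$ together.

## A Analytic continuation results

### A.1 Proof of Lemma 1

Write $\Pi=\Pi_\theta$. This map is real-linear, fixes the real numbers, and satisfies $|v|\ge\Pi(v)\cos\theta$.

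**A scalar inequality.** Let $2\le N\le k$, and let $v_1,\dots,v_{N-1}$ be complex numbers with $\Pi(v_j)>0$. We claim that
$$\Pi\Big(\prod_{j<N}\frac1{v_j}\Big)\le\prod_{j<N}\frac1{\Pi(v_j)}.\tag{7}$$
Put $v_N=\prod_{j<N}v_j^{-1}$. We may assume $\Pi(v_N)>0$. Write $e^{i\theta}v_j=|v_j|e^{it_j}$ with $|t_j|<\pi/2$. Then $\prod_j|v_j|=1$ and $\sum_jt_j\equiv N\theta\pmod{2\pi}$. Since $N|\theta|\le\pi$, the average $\bar t$ of the $t_j$ satisfies $|\bar t|\ge|\theta|$. Concavity of $\log\cos$ gives
$$\prod_{j\le N}\Pi(v_j)=\frac{\prod_j\cos t_j}{\cos^N\theta}\le\frac{\cos^N\bar t}{\cos^N\theta}\le1,$$
which is (7).

**Path expansion.** Discard the phases that cannot be reached. Let $\alpha$ be the initial law, $q_{ij}$ the transition rates, and $q_{i0}$ the absorption rates. Let $A$ be the negative of the generator restricted to the phases, so that $m(z)=\sum_{i,j}\alpha_i((A-z)^{-1})_{ij}q_{j0}$.

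For a set $S$ of phases, let $A_S$ be the principal submatrix, $G^S(z)=(A_S-z)^{-1}$, and $g_i^S=G^S_{ii}$. The expectation of $e^{\lambda R}$ is finite from every starting phase. Hence $G^S(s)=\int_0^\infty e^{sx}e^{-xA_S}dx$ converges for real $s\le\lambda$, and $0<g_i^S(s)<\infty$.

With $S'=S\setminus\{i\}$, block inversion gives
$$\frac1{g_i^S}=A_{ii}-z-\sum_{j,l\in S'}q_{ij}G^{S'}_{jl}q_{li},\qquad G^S_{il}=g_i^S\sum_{j\in S'}q_{ij}G^{S'}_{jl}\quad(l\ne i).\tag{8}$$
For a sequence $\mathbf i=(i_1,\dots,i_N)$ of distinct phases in $S$, put
$$g^S_{\mathbf i}=\prod_{j=1}^Ng_{i_j}^{S\setminus\{i_1,\dots,i_{j-1}\}}.$$
Iterating the second identity in (8) expresses $G^S_{jl}$ as the sum of $q_{i_1i_2}\cdots q_{i_{N-1}i_N}g^S_{\mathbf i}$ over such sequences from $j$ to $l$. If $V$ denotes the set of all phases, we obtain
$$\frac1{g_i^S(z)}=A_{ii}-z-\sum_{\mathbf i}b_{\mathbf i}\,g^{S'}_{\mathbf i}(z),\qquad m(z)=\sum_{\mathbf i}b'_{\mathbf i}\,g^V_{\mathbf i}(z),\tag{9}$$
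with nonnegative coefficients that do not depend on $z$. In the first sum, $b_{\mathbf i}>0$ only if $i$ followed by $\mathbf i$ is a loop. Each product there has at most $k-1$ factors. Each product in the second sum has at most $d$.

**Induction.** We show by induction on $|S|$ that $A_S-z$ is invertible and
$$\Pi\big(1/g_i^S(z)\big)\ge1/g_i^S(\lambda)\qquad(i\in S).\tag{10}$$
For a singleton, both sides equal $A_{ii}-\lambda>0$. In general, (7) and the induction hypothesis give $\Pi(g^{S'}_{\mathbf i}(z))\le g^{S'}_{\mathbf i}(\lambda)$ whenever $b_{\mathbf i}>0$. Applying $\Pi$ to the Schur complement in (9) therefore gives at least
$$A_{ii}-\lambda-\sum_{\mathbf i}b_{\mathbf i}\,g^{S'}_{\mathbf i}(\lambda)=1/g_i^S(\lambda)>0.$$
This proves invertibility and (10). It follows that $|g_i^S(z)|\le g_i^S(\lambda)/\cos\theta$, and the second formula in (9) yields (a).

For (b), the entries of $G^{S'}$ are convex on $[0,\lambda]$. By (8), $1/g_i^S$ is concave and positive there, so $g_i^S(s)\le g_i^S(0)/(1-s/\lambda)$. Insert this in (9) and use $m(0)=1$. ∎

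### A.2 Consequences for mixtures

**Lemma 2.** *Let $P\in\mathcal P^{d,k}$. Then $M=M_P$ continues analytically to $\mathbb C\setminus W$. For $0<\beta\le a\pi/4$, $\phi+\beta\le|\vartheta|\le\pi$ and $t>0$,*
$$|M(1+te^{i\vartheta})|+\int_t^{2t}|M'(1+se^{i\vartheta})|\,ds\le C\beta^{-p}(1+1/t).\tag{11}$$
*Moreover, $P$ has a density $f$ with $f(x)\le Ce^{-x}$ for $x\ge1$.*

*Proof.* Let $\nu$ be the mixing measure. Almost every component has a finite moment generating function $m$ on $(-\infty,1)$. By symmetry take $\vartheta>0$. For $z=1+te^{i\vartheta}$ we have $\Pi_\theta(z)=1+t\cos(\theta+\vartheta)/\cos\theta$.

If $k\ge3$, choose $\theta=\pi/k$, which gives $\Pi_\theta(z)\le1-t\sin\beta$. If $k\le2$, choose $\theta=(\pi-\beta)/2$, which gives $\Pi_\theta(z)\le1-t$. By Lemma 1,
$$|m(z)|\le m^*_\beta(t):=\begin{cases}2^d\,m(1-t\sin\beta),&k\ge3,\\(\sin(\beta/2))^{-d}\,m(1-t),&k\le2.\end{cases}$$
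The majorant is nonincreasing in $t$. Condition 2 and $R\ge0$ give $M(1-t)\le1+1/t$, and so
$$\int m^*_\beta(t)\,d\nu\le C\beta^{-p}(1+1/t).\tag{12}$$
Hence $M=\int m\,d\nu$ is analytic off $W$, can be differentiated under the integral, and obeys the bound on the first term of (11).

The real and imaginary parts of $s\mapsto m(1+se^{i\vartheta})$ are rational functions of degree at most $2d$. Each is constant or takes every value at most $2d$ times. Each therefore has total variation at most $4d\,m^*_\beta(t)$ on $[t,2t]$. Averaging with (12) completes the proof of (11).

For the density, fix $\beta=a\pi/4$ and $\vartheta=\phi+\beta\in[\pi/4,\pi/2)$. By partial fractions, a component has density $(2\pi i)^{-1}\int e^{-zx}m(z)\,dz$, taken over the rays $z=1-1/x+se^{\pm i\vartheta}$, $s\ge0$. On these rays $|\arg(z-1)|\ge\vartheta$ and $|z-1|\ge1/(2x)$. The component density is thus at most $Cx^{-1}e^{-x}m^*_\beta(1/(2x))$. Now average using (12). ∎

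### A.3 The conformal map

**Lemma 3.** *For any $a\in(0,1]$, with $\phi=(1-a)\pi/2$, the map $\Phi_a$ takes $\{0<\operatorname{Re}\zeta<\pi/2\}$ conformally onto $\Omega$. With $t=|z-1|$, its inverse satisfies*
$$|1/\omega'(z)|+t\,|(1/\omega')'(z)|\le C(1+t)\qquad(z\in\Omega),\tag{13}$$
$$\operatorname{Re}\omega(z)\le(|\arg(z-1)|-\phi)/a\qquad(\phi<|\arg(z-1)|<\pi/2).\tag{14}$$

*Proof.* On the convex strip $0<\operatorname{Re}\zeta<\pi$ we have $\operatorname{Re}\sin\zeta>0$. With the principal power, $\operatorname{Re}\Phi_a'<0$ there, so $\Phi_a$ is injective. For $s\ge0$,
$$\Phi_a(is)=1+\frac{e^{-i\phi}}B\int_0^s\sinh^ax\,dx,\qquad\Phi_a\Big(\frac\pi2+is\Big)=\frac12-\frac iB\int_0^s\cosh^ax\,dx,$$
and the values at $-s$ are the conjugates. Also $|\Phi_a(\zeta)|\sim|\Phi_a'(\zeta)|/a\to\infty$ as $|\operatorname{Im}\zeta|\to\infty$. So the boundary of $\{0<\operatorname{Re}\zeta<\pi/2\}$ is carried once around the boundary of $\Omega$, and the image is $\Omega$.

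We have $1/\omega'=\Phi_a'(\omega)$ and $(1/\omega')'=a\cot\omega$. The asymptotic relation above bounds the first by $C(1+t)$. For the second, $|\cot\omega|\le C(1+1/|\omega|)$, and $t\le C|\omega|$ when $|\omega|\le1$. This proves (13).

Both sides of (14) are bounded harmonic functions on each of the two sectors. They vanish on $\partial W$, and the right side equals $\pi/2$ on the vertical edge. The maximum principle gives (14). ∎

## B Proof of convergence results

### B.1 Proof of Theorem 1

Write $M=M_P$. By Condition 3, and because the logarithm is 1-Lipschitz on $[1,\infty)$,
$$|\widetilde I_n-I(P)|\le\sup_{0\le\lambda\le\bar\lambda}|\widetilde M_n(\lambda)-M(\lambda)|.$$

**The empirical part.** Fix $b\in(0,1)$ and let $T=\log n$. Split $e^{\lambda R}-1$ according to whether $R\le T$, and write the first part as the integral of its derivative in $\lambda$. This gives
$$\mathbb E\sup_{[0,b]}|M_n-M|\le n^{-1/2}\int_0^b\big(\mathbb E[R^2e^{2\lambda R};R\le T]\big)^{1/2}d\lambda+2\,\mathbb E[e^{bR};R>T].$$
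By the density bound in Lemma 2, the last term is at most $Cn^{b-1}$. The expectation inside the integral is at most $C\min(T,(1-2\lambda)^{-1})^3$ for $\lambda\le1/2$, and at most $CT^3n^{2\lambda-1}$ for $\lambda>1/2$. Therefore
$$\mathbb E\sup_{[0,b]}|M_n-M|\le C\begin{cases}n^{-1/2},&b<1/2,\\ \sqrt{\log n/n},&b=1/2,\\ n^{b-1}(\log n)^{3/2},&b>1/2.\end{cases}$$
Taking $b=\bar\lambda$ proves the theorem for $u\ge1/2$. For $u<1/2$, taking $b=\lambda_1<1-r$ gives $o(\rho_n)$.

It remains to treat $\lambda\in[\lambda_1,\bar\lambda]$. There $w(\lambda)\ge c$ and $\omega(\lambda)\ge\pi r$. We will use
$$L\asymp\log n,\qquad e^{\pi L/2}\asymp\sqrt n\,L^{p-1},\qquad L^{p-1}e^{-\pi rL}\asymp\rho_n.\tag{15}$$

**Bias.** Let $\Gamma$ consist of the two rays $\arg(z-1)=\pm(\phi+1/L)$, with $n$ so large that $1/L\le a\pi/4$. Write $t=|z-1|$, and note that $|w(z)|+t|w'(z)|\le C\min(t^2,t^{-2})$ on $\Omega$.

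By Fubini's theorem, $\mathbb E\psi_\lambda(R)$ is the integral defining $\psi_\lambda$ with $M(z)$ in place of $e^{zx}$. The bound (11) with $\beta=1/L$ lets us move the contour from $\Lambda$ to $\Gamma$, crossing only the pole at $\lambda$. Thus
$$\mathbb E\widetilde M_n(\lambda)-M(\lambda)=\frac{e^{-L\omega(\lambda)}}{2\pi i\,w(\lambda)}\int_\Gamma\frac{w(z)M(z)}{\lambda-z}e^{L\omega(z)}\,dz.$$
Put $\chi(z)=w(z)/((\lambda-z)\omega'(z))$. On $\Gamma$ we have $|\lambda-z|\ge c(1+t)$, so Lemma 3 gives
$$|\chi(z)|+t|\chi'(z)|\le C\min(t^2,t^{-2}),\qquad|e^{L\omega(z)}|\le e^{1/a}.$$
Integrate by parts on each ray. The boundary terms vanish by (11), and the integral becomes $-L^{-1}\int_\Gamma e^{L\omega}(\chi M)'\,dz$. Applying (11) on dyadic segments bounds its modulus by
$$\frac CL\sum_{j\in\mathbb Z}L^p(1+2^{-j})\min(4^j,4^{-j})\le CL^{p-1}.$$
By (15), the bias is at most $C\rho_n$, uniformly in $\lambda$.

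**Random error.** The function $e^{-x/2}\psi_\lambda(x)$ is the Fourier transform of a function whose $L^1$ and $L^2$ norms are at most $Ce^{\pi L/2}$. The same holds for $e^{-x/2}\partial_\lambda\psi_\lambda(x)$, since $\lambda\ge\lambda_1>1/2$. Lemma 2 and Plancherel's theorem give
$$\mathbb E\psi_\lambda(R)^2\le\sup_{0\le x\le1}\psi_\lambda(x)^2+C\int_1^\infty\psi_\lambda(x)^2e^{-x}dx\le Ce^{\pi L},$$
and likewise for $\partial_\lambda\psi_\lambda$. Let $Z(\lambda)=n^{-1}\sum_i\psi_\lambda(R_i)-\mathbb E\psi_\lambda(R)$. Then
$$\mathbb E\sup_{[\lambda_1,\bar\lambda]}|Z|\le\mathbb E|Z(\lambda_1)|+\int_{\lambda_1}^{\bar\lambda}\mathbb E|Z'(\lambda)|\,d\lambda\le Cn^{-1/2}e^{\pi L/2}\le CL^{p-1}.$$
Multiplying by $e^{-L\omega(\lambda)}/w(\lambda)\le Ce^{-\pi rL}$ again gives $C\rho_n$. ∎

### B.2 Proof of Theorem 2

The estimator is measurable because, for each $Q$, the samples with $Q\in\mathcal A_n$ form an open set. Put $\delta_n=n^{-1/2}\log n$.

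**The true law is admissible.** Chernoff's bound, with the fact that KL divergence dominates squared Hellinger distance, gives
$$\mathbb P\big(|\sqrt{S_n(x)}-\sqrt{S_P(x)}|>t\big)\le2e^{-nt^2}.$$
Apply this at the points where $S_P=j/n$. Interpolating by monotonicity costs at most $n^{-1/2}$. Hence $P\in\mathcal A_n$ with probability tending to one, uniformly in $P$.

Work on this event and fix a small $\epsilon>0$. For large $n$ we have $\widehat\sigma\ge(1-\epsilon)\sigma$. Rescale to $\sigma=1$, let $Q$ be any law in the set defining $\check I_n$, and put $D=M_Q-M_P$. Constants may now depend on $\epsilon$.

**Interpolation.** Lemma 1(b) bounds $M_P$ and $M_Q$ at $1-3\epsilon/2$ by a constant. Both survival functions are therefore at most $Ce^{-(1-3\epsilon/2)x}$. For $\operatorname{Re}z\le1/2-\epsilon$,
$$|D(z)|=\Big|z\int_0^\infty e^{zx}(S_Q-S_P)\,dx\Big|\le2\delta_n|z|\int_0^\infty e^{(1/2-\epsilon)x}\big(\sqrt{S_Q}+\sqrt{S_P}\big)dx\le C\delta_n|z|.$$
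Let $\Phi=(1-2\epsilon)\Phi_{a-\epsilon}$ and $\theta=(a-\epsilon)\pi/2$. Each point $z$ in the image under $\Phi$ of the closed strip $0\le\operatorname{Re}\zeta\le\pi/2$ satisfies $\min(\Pi_\theta(z),\Pi_{-\theta}(z))\le1-2\epsilon$. By Lemma 1(a), $D$ is analytic and bounded by $C$ on this image.

The three-lines theorem for $(D\circ\Phi)/\Phi$ now gives $|D(\Phi(\pi s))|\le C\delta_n^{2s}$ for $0\le s\le1/2$. Together with the preceding display, this yields
$$\sup_{[0,\bar\lambda+\epsilon]}|D|\le C\delta_n^{2\min(r_\epsilon,1/2)},\tag{16}$$
where $r_\epsilon$ solves $\Phi(\pi r_\epsilon)=\bar\lambda+\epsilon$. By continuity, $r_\epsilon\to r$ as $\epsilon\to0$.

**Locating the maximizer.** Let $N_P(\lambda)=e^{-\lambda y}M_P(\lambda)$. Then $N_P'(\bar\lambda)\ge0$, and $N_P''\ge e^{-y}\mathbb E(R-y)^2\ge e^{-y}(y-1)^2$ on $[0,1)$. So $N_P(\bar\lambda+\epsilon)-N_P(\bar\lambda)\ge c$. By (16), $N_Q(\bar\lambda+\epsilon)>N_Q(\bar\lambda)$ for large $n$.

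By convexity, the supremum (4) is attained in $[0,\bar\lambda+\epsilon]$ for both laws. Hence $|I(Q)-I(P)|$ is at most the left side of (16). This holds for every eligible $Q$, and so also for $\check I_n$. Choose $\epsilon$ with $r_\epsilon>r'$. ∎

## C Proof of fundamental hardness results

Let $e_1(x)=e^{-x}$ and $e_2(x)=2e^{-2x}$, and define
$$T_\lambda(f)=\int_0^\infty(x-y)e^{\lambda(x-y)}f(x)\,dx.$$
For a density $f$, this is the derivative of the convex function $e^{-\lambda y}M(\lambda)$. It vanishes at the maximizer in (4), and Condition 3 says $T_{\bar\lambda}(f)\ge0$.

After tilting by $\bar\lambda$, the means of $e_1$ and $e_2$ are $y/\gamma>y$ and $1/(1+u)<y$. Hence $T_{\bar\lambda}(e_1)>0>T_{\bar\lambda}(e_2)$. Let $P^\circ\in\mathcal P^{1,1}$ have density $c_0e_1+(1-c_0)e_2$, with $c_0\in(0,1)$ chosen so that $T_{\bar\lambda}$ vanishes.

### C.1 Proof of Theorem 3

We use Le Cam's two-point bound [15]. If $P_+$ and $P_-$ belong to the class and $\mathrm{TV}(P_+^n,P_-^n)\le1-2\delta$, then under one of them any estimator errs by at least $|I(P_+)-I(P_-)|/2$ with probability at least $\delta$.

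Call a function $\Delta$ *$\eta$-realizable* if $\Delta=h_+-h_-$, where $h_\pm$ are nonnegative multiples of densities of $(d,k)$-mixtures and $h_\pm\le\eta e_1$. Write
$$\|\Delta\|^2=\int_0^\infty\Delta(x)^2e^xdx,\qquad F(\lambda)=\int_0^\infty e^{\lambda x}\Delta(x)\,dx,\qquad\lambda_n=\bar\lambda-(\log n)^{-2}.$$
The first lemma turns a realizable function into two hypotheses.

**Lemma 4.** *For each $\delta\in(0,1/2)$ there is $\eta\in(0,1)$ such that the following holds for large $n$. Suppose $\Delta$ is $\eta$-realizable, $\|\Delta\|\le\eta/\sqrt n$, and $s_n:=(1-\lambda_n)F(\lambda_n)-F(0)>0$. Then there are $P_\pm\in\mathcal P^{d,k}$ with $\mathrm{TV}(P_+^n,P_-^n)\le1-2\delta$ and $I(P_-)-I(P_+)\ge s_n$.*

Note that $|F(0)|\le\|\Delta\|$ by Cauchy–Schwarz. The second lemma supplies realizable functions. When $W$ is a ray, $\partial W$ means its two sides.

**Lemma 5.** *Let $\Psi$ be analytic on $\Omega\cup\Lambda$ and continuous up to $\partial W$, with $|\Psi|\le1$ and $\Psi(\bar z)=\overline{\Psi(z)}$. Suppose its first $p-1$ derivatives are bounded on $\Lambda$. For $\epsilon>0$, put*
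$$H(z)=\frac{(1-z)^{p-1}}{(1+z)^{p+1}}\Psi(z),\qquad\Delta(x)=\frac{\epsilon\,x^{p-1}}{2\pi i}\int_{\partial W}H(s)e^{-sx}ds.$$
*Then $\Delta$ is $C\epsilon$-realizable, with $C$ independent of $\Psi$. Moreover, for $\lambda<1$,*
$$\|\Delta\|^2\le\frac{\epsilon^2}{2\pi}\int_\Lambda|H^{(p-1)}(s)|^2|ds|,\qquad F(\lambda)=\epsilon\,\frac{(p-1)!}{2\pi i}\int_{\partial W}\frac{H(s)}{(s-\lambda)^p}\,ds.\tag{17}$$

We prove both lemmas after deducing the theorem. In each regime, $\epsilon$ is a sufficiently small constant depending on $\eta$, and it suffices to show $s_n\ge c\epsilon\rho_n$.

**The case $u<1/2$.** Take $\Psi=e^{-L\omega}$ with $L$ from (6). If $p>1$, then $k\le2$ and $\omega(z)=\arccos(2z-1)$, whose derivatives of every positive order are bounded on $\Lambda$. So in all cases $|H^{(p-1)}(s)|\le CL^{p-1}e^{-\pi L/2}|1+s|^{-2}$ on $\Lambda$. By (15) and (17), $\|\Delta\|\le C\epsilon/\sqrt n$.

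Move the contour in the formula for $F$ to $\Lambda$. Since $\lambda_n\to\bar\lambda>1/2$, Cauchy's formula gives
$$F(\lambda_n)=\epsilon H^{(p-1)}(\lambda_n)+O(\epsilon e^{-\pi L/2}).$$
By the Leibniz rule,
$$H^{(p-1)}(\lambda_n)=(-L\omega'(\lambda_n))^{p-1}H(\lambda_n)\,(1+O(1/L)).$$
Here $\omega'(\bar\lambda)<0$ and $L\omega(\lambda_n)=\pi rL+o(1)$. Thus $F(\lambda_n)\ge c\epsilon L^{p-1}e^{-\pi rL}\ge c\epsilon\rho_n$. Since $|F(0)|\le C\epsilon/\sqrt n=o(\rho_n)$, we get $s_n\ge c\epsilon\rho_n$.

**The case $u=1/2$.** It suffices to treat the smallest class, $d=k=1$. Let $\tau(z)=\arcsin(2z-1)$, which is analytic off $(-\infty,0]\cup[1,\infty)$. With $J=(\log n)/(2\pi)$, take
$$\Psi(z)=(nJ)^{-1/2}\int_0^Je^{v\tau(z)}dv.$$
Since $\operatorname{Re}\tau\le\pi/2$, we have $|\Psi|\le J^{1/2}n^{-1/4}\le1$. For $0<\operatorname{Re}z\le1/2$ we have $\operatorname{Re}\tau\le0$, so
$$|\Psi(z)|\le(nJ)^{-1/2}\min(J,2/|\tau(z)|).$$
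As $\tau(1/2+it)=i\operatorname{arsinh}(2t)$, formula (17) gives $\|\Delta\|^2\le C\epsilon^2(nJ)^{-1}J=C\epsilon^2/n$.

Move the contour for $F$ to the line $\operatorname{Re}s=1/4$, on which $|\tau|\ge c$. Since $J\tau(\lambda_n)\to0$,
$$F(\lambda_n)=\epsilon H(\lambda_n)+O\big(\epsilon(nJ)^{-1/2}\big)\sim\tfrac49\,\epsilon\sqrt{J/n}.$$
Again $F(0)=o(\rho_n)$, and $s_n\ge c\epsilon\rho_n$.

**The case $u>1/2$.** Take $\Delta=\epsilon n^{-1/2}(e_1-e_2)$. It is $2\epsilon$-realizable, with $\|\Delta\|^2=\epsilon^2/(3n)$ and $s_n=\epsilon n^{-1/2}\lambda_n/(2-\lambda_n)\ge c\epsilon\rho_n$. ∎

#### C.1.1 Proof of Lemma 4

Let $P_\pm$ have densities
$$f_+=h_++c_1e_1+c_2e_2,\qquad f_-=h_-+(c_1+F(0))e_1+c_2e_2,$$
where $c_1,c_2$ solve the linear equations $\int f_+=1$ and $T_{\lambda_n}(f_+)=0$. Then $\int f_-=1$ too. The system is uniformly nonsingular because $T_{\bar\lambda}(e_1)>0>T_{\bar\lambda}(e_2)$. Since $h_+\le\eta e_1$,
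$$(c_1,c_2)=(c_0,1-c_0)+O(\eta)+o(1).$$
For small $\eta$ and large $n$, we have $c_2>0$, and both coefficients of $e_1$ exceed $c_0/2$. So $P_\pm$ are $(d,k)$-mixtures satisfying Condition 1.

**Condition 2.** The integrals of $e^{\lambda x}-1$ against $e_1$ and $e_2$ are $\lambda/(1-\lambda)$ and $\lambda/(2-\lambda)$. Hence, for $0\le\lambda<1$,
$$M_{P_\pm}(\lambda)-1\le\Big(2\eta+c_1+\frac{c_2}2\Big)\frac\lambda{1-\lambda}\le\frac\lambda{1-\lambda},$$
because the factor in parentheses is close to $(1+c_0)/2<1$.

**Total variation.** We have $f_+-f_-=\Delta-F(0)e_1$, so $\|f_+-f_-\|^2=\|\Delta\|^2-F(0)^2\le\eta^2/n$. Since $f_+\ge c_0e_1/2$,
$$D_{\rm kl}(P_-\|P_+)\le\chi^2(P_-\|P_+)\le\frac{2\eta^2}{c_0n}.$$
Pinsker's inequality gives $\mathrm{TV}(P_+^n,P_-^n)\le\eta/\sqrt{c_0}$, which is at most $1-2\delta$ for small $\eta$.

**Condition 3.** The maximizer for $P_+$ is $\lambda_n<\bar\lambda$. The bound $f_+\ge c_0e_1/2$ gives $\partial_\lambda T_\lambda(f_+)\ge c$, so $T_{\bar\lambda}(f_+)\ge c(\log n)^{-2}$.

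We also have $\int|f_+-f_-|\le n^{-1/2}$ and $|f_+-f_-|\le2e_1$. Use the first bound for $x\le\frac12\log n$ and the second beyond that point. This gives
$$|T_{\bar\lambda}(f_+-f_-)|\le Cn^{-u/2}\log n.$$
Thus $T_{\bar\lambda}(f_-)>0$ for large $n$.

**Separation.** Evaluate (4) for $P_-$ at the maximizer $\lambda_n$ for $P_+$, and use $\log x\ge1-1/x$:
$$I(P_-)-I(P_+)\ge\log\frac{M_{P_+}(\lambda_n)}{M_{P_-}(\lambda_n)}\ge\frac{F(\lambda_n)-F(0)/(1-\lambda_n)}{M_{P_+}(\lambda_n)}\ge s_n.$$
The last step uses Condition 2. ∎

#### C.1.2 Proof of Lemma 5

Let $\partial_+W$ be the upper ray of $\partial W$. By conjugate symmetry,
$$\Delta(x)=\frac{\epsilon\,x^{p-1}}\pi\operatorname{Im}\int_{\partial_+W}H(s)e^{-sx}ds.$$

**Realizability for $k\le2$.** Here $p=d$ and $s$ ranges over $[1,\infty)$. The function $x^{d-1}e^{-sx}$ is a positive multiple of an Erlang density, whose law is in $\mathsf{PH}(d,1)$. Splitting $\operatorname{Im}H$ into its positive and negative parts gives $\Delta=h_+-h_-$, with
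$$h_\pm(x)\le\frac\epsilon\pi e^{-x}\int_1^\infty\frac{((s-1)x)^{d-1}e^{-(s-1)x}}{(1+s)^{d+1}}\,ds\le C\epsilon e^{-x}.$$

**Realizability for $k\ge3$.** Here $p=1$. Let $\xi=e^{-2\pi i/k}$. Since $1-\xi=2\sin(\pi/k)e^{i\phi}$, the ray $\partial_+W$ is parametrized by $s=1+q(1-\xi)$, $q>0$. Expanding $e^{q\xi x}$ and grouping terms modulo $k$ gives
$$e^{-sx}=\sum_{j=0}^{k-1}\xi^jf_{j,q}(x),\qquad f_{j,q}(x)=e^{-(1+q)x}\sum_{N=0}^\infty\frac{(qx)^{j+Nk}}{(j+Nk)!},\qquad\sum_{j=0}^{k-1}f_{j,q}=e_1.$$

Consider a job that passes through stages $1,\dots,k$ in order, each completed at rate $1+q$. After stage $k$ it returns to stage $1$ with probability $(q/(1+q))^k$, and otherwise leaves. If it starts in stage $k-j$, it completes $j+1+Nk$ stages with probability proportional to $(q/(1+q))^{Nk}$. Its completion time has a law in $\mathsf{PH}(k,k)\subset\mathsf{PH}(d,k)$, with density proportional to $f_{j,q}$.

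Therefore
$$\Delta=\sum_{j=0}^{k-1}\int_0^\infty b_j(q)f_{j,q}\,dq,\qquad b_j(q)=\frac\epsilon\pi\operatorname{Im}\big((1-\xi)\xi^jH(1+q(1-\xi))\big),$$
and $|b_j(q)|\le C\epsilon(1+q)^{-2}$. Split each $b_j$ into its positive and negative parts. Since $\sum_jf_{j,q}=e_1$, the resulting functions satisfy $h_\pm\le C\epsilon e_1$.

**The formulas (17).** We have $|H(s)|\le|1+s|^{-2}$ on $\Omega$. For $x>0$ we may thus move the contour defining $\Delta$ to $\Lambda$. Integrating by parts $p-1$ times gives
$$e^{x/2}\Delta(x)=\frac\epsilon{2\pi}\int_{\mathbb R}H^{(p-1)}(1/2+it)e^{-itx}dt,$$
and Plancherel's theorem yields the bound on $\|\Delta\|$. The formula for $F$ follows from Fubini's theorem and $\int_0^\infty x^{p-1}e^{-(s-\lambda)x}dx=(p-1)!/(s-\lambda)^p$. ∎

### C.2 Proof of Proposition 1

The maximizer in (4) for $P^\circ$ is $\bar\lambda$. Writing $M=M_{P^\circ}$, we get
$$\widehat I_n-I(P^\circ)\ge\log\frac{M(\bar\lambda)}{M_n(\bar\lambda)}\ge\frac{M(\bar\lambda)-M_n(\bar\lambda)}{M(\bar\lambda)}.$$
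Under $P^\circ$ we have $\mathbb P(e^{\bar\lambda R}>t)\sim c_0t^{-1/\bar\lambda}$, with $1/\bar\lambda\in(1,2)$. By the generalized central limit theorem [7, Chapter XVII], $n^{1-\bar\lambda}(M(\bar\lambda)-M_n(\bar\lambda))$ converges in law to a nondegenerate stable variable with mean zero. Such a variable exceeds some positive constant with positive probability. Since $1-\bar\lambda=u$, the proposition follows. ∎
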